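\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of Optimal Learning Rates for\\ Distributed Kernel-based Robust Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Meng, Mao and Guo that distributed kernel-based robust gradient descent (DKRGD) attains the optimal learning rate with high probability. A deterministic one-step inequality reduces the problem to least squares. The average of the local least squares iterates follows population gradient descent, up to a perturbation with three terms, and each term is bounded by the classical Bernstein inequality for random vectors. The proof uses no operator Bernstein inequality, no inverse of an empirical operator and no union bound. It also removes the logarithmic factor from the restriction on the number of machines and covers the boundary regularity $r=\frac12$ without loss. Two short additions recover their other two theorems, on rates in expectation and on DKRGD with communication.
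\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 68T05, 68Q32, 68W15, 62G08, 62G35

\section{Introduction}

Divide-and-conquer learning splits a sample of size $N$ among $m$ machines, trains an estimator on each, and averages the results \cite{ZDW,LGZ}. The basic question is how large $m$ may be before the average loses the learning rate of a single machine holding all the data. For kernel regression with regularity $r$ and capacity exponent $s$, that rate is $N^{-r/(2r+s)}$ \cite{CD}.

Lin and Zhou \cite{LZ} proved that distributed least squares gradient descent keeps this rate with high probability for $m$ up to $N^{(2r-1)/(4r+2s)}$, ignoring logarithms. Meng, Mao and Guo \cite{MMG} recently raised the threshold to $N^{(2r+s-1)/(4r+2s)}$, and did so for the robust losses of \cite{GHS}. They obtain the larger range from Minsker's concentration inequality for self-adjoint operators \cite{Minsker} and a refined bound on products of population and empirical operators. The error caused by the robust loss is carried through every stage of their decomposition. We show that these ingredients are not needed. Our contributions are as follows.

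First, we remove the robust loss at the outset. On every sample, the robust iterate is within $O(T^{p+1}\sigma^{-2p})$ of the least squares iterate after $T$ steps. Here $\sigma$ and $p$ are parameters of the loss, and this is exactly the error term in the theorem.

Second, we treat the least squares average using Hilbert space norms only. The delicate term is the product of a local operator fluctuation with a local error. We split that error into a noise-free part, which is small, and a noise part, which is centered given the inputs and therefore averages out across machines. This proves the main theorem of \cite{MMG} in a slightly stronger form.

Third, we deduce the remaining two theorems of \cite{MMG} from the same estimate.

Section \ref{sec:setting} describes the algorithms, Section \ref{sec:main} states the results, and Section \ref{sec:related} compares the proof with earlier ones. Section \ref{sec:decomp} gives the error decomposition and Section \ref{sec:proofs} the proofs. The whole proof of the main theorem is contained in Sections \ref{sec:decomp}, \ref{sec:lemmas} and \ref{sec:proof1}.

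\section{Problem Setting and Distributed Kernel-based Robust Gradient Descent}\label{sec:setting}

Let $\mathcal X$ be a compact metric space and let $D=\{(x_i,y_i)\}_{i=1}^N$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$. We estimate $f_\rho(x)=\E[y\mid x]$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$, where $\rho_X$ is the input marginal. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$, $\kappa^2=\sup_xK(x,x)$, and
\[
L_Kf=\int_{\mathcal X}f(x)K_x\,d\rho_X,\qquad L_{K,D}f=\frac1{|D|}\sum_{(x,y)\in D}f(x)K_x .
\]
The loss is $l_\sigma(u)=G(u^2/\sigma^2)$, with a scale parameter $\sigma>0$. We read $G'(0)$ as the right derivative $G'_+(0)$ and assume that $G'_+(0)>0$ and, for some $p,c_p>0$,
\begin{equation}\label{eq:G}
0<G'(u)\le C_G:=\sup_{v>0}G'(v)<\infty,\qquad |G'(u)-G'_+(0)|\le c_pu^p\qquad(u>0).
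\end{equation}
The loss need not be convex. The Fair, Cauchy and Welsch losses are examples.

\subsection{Distributed Kernel-based Robust Gradient Descent}

Robust gradient descent with step size $\eta$ starts from $f_{1,D}=0$ and iterates
\begin{equation}\label{eq:alg}
f_{t+1,D}=f_{t,D}-\frac{\eta}{|D|}\sum_{(x,y)\in D}G'\Big(\frac{(f_{t,D}(x)-y)^2}{\sigma^2}\Big)(f_{t,D}(x)-y)K_x .
\end{equation}
DKRGD splits $D$ into disjoint blocks $D_1,\dots,D_m$ of size $n=N/m$, runs \eqref{eq:alg} for $T$ steps on each block, and returns
\[
\bar f_{T+1,D}=\frac1m\sum_{j=1}^mf_{T+1,D_j}.
\]

\subsection{DKRGD with Communication}

Put $g_t(x)=\sum_{k=0}^{t-1}(1-\eta G'_+(0)x)^k$, with $g_0=0$. The communication scheme of \cite{MMG} starts from $\bar f^0_{T+1,D}=\bar f_{T+1,D}$ and sets
\begin{equation}\label{eq:comm}
\bar f^{l}_{T+1,D}=\bar f^{l-1}_{T+1,D}-\frac1m\sum_{j=1}^mg_T(L_{K,D_j})\,g_T(L_{K,D})^{-1}\big(\bar f^{l-1}_{T+1,D}-f_{T+1,D}\big).
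\end{equation}
In \cite{MMG} the term $f_{T+1,D}$ is written out through its operator representation, and $g_T$ carries a scalar factor that cancels in \eqref{eq:comm}.

\section{Main Results}\label{sec:main}

We use the assumptions of \cite{MMG}, except that we also allow $r=\frac12$.

\begin{assumption}\label{a1}
For some $M>0$, $|y|\le M$ almost surely.
\end{assumption}
\begin{assumption}\label{a2}
$f_\rho=L_K^ru_\rho$ for some $r\ge\frac12$ and $u_\rho\in L^2_{\rho_X}$.
\end{assumption}
\begin{assumption}\label{a3}
For some $0<s\le1$ and $C_0\ge1$, the effective dimension $\mathcal N(\lambda)=\mathrm{Tr}((L_K+\lambda I)^{-1}L_K)$ is at most $C_0\lambda^{-s}$ for all $\lambda>0$.
\end{assumption}

Throughout the paper, \eqref{eq:G} and Assumptions \ref{a1}--\ref{a3} are in force, and
\[
0<\eta\le\frac1{\kappa^2\max\{G'_+(0),C_G\}},\qquad T=\big\lceil N^{\frac1{2r+s}}\big\rceil,\qquad
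R=\max\Big\{N^{-\frac r{2r+s}},\ \frac{N^{\frac{p+1}{2r+s}}}{\sigma^{2p}}\Big\}.
\]
The constants $\tilde C_1,\tilde C_2,\tilde C_3$ below do not depend on $N$, $m$, $\sigma$ or $\delta$. Our main result is the following.

\begin{theorem}\label{thm1}
Let $0<\delta<1$. If
\begin{equation}\label{eq:m1}
m\le N^{\frac{2r+s-1}{4r+2s}},
\end{equation}
then with probability at least $1-\delta$,
\[
\|\bar f_{T+1,D}-f_\rho\|_\rho\le\tilde C_1R\,\Big(\log\frac8\delta\Big)^2 .
\]
The constant $\tilde C_1$ is given in \eqref{eq:const}.
\end{theorem}

For $\sigma\ge N^{(p+1+r)/(2p(2r+s))}$ this is the optimal rate $N^{-r/(2r+s)}$.

\begin{remark}
Theorem \ref{thm1} contains \cite[Theorem 1]{MMG}. That theorem requires $r>\frac12$, divides the right side of \eqref{eq:m1} by $((\log N)^5+1)^2$, and has the factor $(\log\frac{48}\delta)^6$.
\end{remark}

The next result allows more machines.

\begin{theorem}\label{thm2}
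Let $\beta=\max\big\{\min\{2r-1,r\}+\frac s2,\ \min\{2r-1,2\}\big\}$. If $m$ satisfies \eqref{eq:m1} or
\begin{equation}\label{eq:m2}
m\le N^{\frac\beta{2r+s}}\big((\log N)^2+1\big)^{-1},
\end{equation}
then $\E\|\bar f_{T+1,D}-f_\rho\|_\rho^2\le\tilde C_2R^2$. Moreover, for $0<\delta<1$, we have $\|\bar f_{T+1,D}-f_\rho\|_\rho\le\tilde C_2R(\log\frac8\delta)^3$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
Theorem \ref{thm2} contains \cite[Theorem 2]{MMG}, which gives the bound in expectation in four ranges of $r$. In the first three, the condition there is \eqref{eq:m2} with $\beta$ replaced by $2r-1+\frac s2$ (for $r\le1$), by $2r-1$ (for $1<r\le\frac32$) and by $2$ (for $\frac32<r\le\frac{5-s}2$). Each of these is at most $\beta$. The condition in the fourth range implies \eqref{eq:m1}.
\end{remark}

The last result concerns communication.

\begin{theorem}\label{thm3}
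Let $0<\delta<1$ and let $l$ be a positive integer. If
\begin{equation}\label{eq:m3}
m\le\min\Big\{N^{\frac{2r-1}{2r+s}},\ N^{\frac{(2r-1)(l+1)+s}{(2r+s)(l+2)}}\Big\},
\end{equation}
then $\|\bar f^l_{T+1,D}-f_\rho\|_\rho\le\tilde C_3R(\log\frac8\delta)^{2+3l}$ with probability at least $1-\delta$.
\end{theorem}

This contains \cite[Theorem 3]{MMG}, where the right side of \eqref{eq:m3} is divided by $(\log N)^7+1$ and the confidence factor is $(\log\frac{96}\delta)^{6+3l}$.

\section{Related Work}\label{sec:related}

The closest works are \cite{MMG} and \cite{LZ}. From \cite{LZ} we keep the idea of writing the iteration twice, once with the population operator and once with the empirical one. This leaves the average of the products $(L_K-L_{K,D_j})\cdot(\text{local error})$, in the spirit of the second order decomposition of \cite{LGZ}. If each product is bounded separately in Hilbert--Schmidt norm, both factors cost a square root of the effective dimension, and one gets the range of \cite{LZ}. Following the analysis of ridge regression by Lin, Wang and Zhou \cite{LWZ}, the proof in \cite{MMG} saves one of these square roots by Minsker's inequality. It then needs a sharpened bound on $\|(L_K+\lambda I)^{1/2}(L_{K,D_j}+\lambda I)^{-1/2}\|$, nested convolution sums, and a union bound over the machines. We save the square root by splitting the local error instead. Apart from its fluctuation about $L_K$, all we use about $L_{K,D_j}$ in Theorem \ref{thm1} is that its spectrum lies in $[0,\kappa^2]$.

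Separating bias from noise by conditioning on the inputs is standard for bounds in expectation \cite{ZDW,GLZ,LC}. For least squares and $r\le1$, Lin and Cevher \cite{LC} allow almost $N^{(2r+s-1)/(2r+s)}$ machines in expectation, as does \cite{LWZ} for ridge regression. That is more than Theorem \ref{thm2} allows, and we do not claim that our ranges are optimal. The bounds of \cite{LC} saturate for $r>1$, and those of \cite{LWZ} require $r\le1$. Mourtada and Rosasco \cite{MR} also avoid matrix concentration, by an exchangeability argument that gives bounds in expectation for ridge regression.

For the robust loss, inequality \eqref{eq:energy} below is the computation by which \cite{GHS} and \cite{MMG} bound $\|f_t\|_K$. We apply it a second time, to the difference between the robust and the least squares iterates. Yu, Shi and Zhou \cite{YSZ} also compare robust iterates with least squares iterates, by probabilistic estimates in a decentralized setting. The spectral bounds in Lemma \ref{lem:spec} are of a standard kind \cite{YRC}. Lemma \ref{lem:comp}, which Theorem \ref{thm1} does not need, is a variant of a bound in \cite{GLZ}. The contraction argument for Theorem \ref{thm3} follows \cite{LWZ,MMG}.

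\section{Error Decomposition}\label{sec:decomp}

\subsection{Preliminaries}\label{sec:prelim}

Let $\alpha=\eta G'_+(0)$. Replacing $(K,G,\eta)$ by $(\alpha K,G/G'_+(0),1)$ changes none of the estimators. The hypotheses still hold, with $u_\rho$, $C_0$, $c_p$ replaced by $\alpha^{-r}u_\rho$, $\max\{1,\alpha^s\}C_0$, $c_p/G'_+(0)$. We therefore assume from now on that
\[
\eta=G'_+(0)=1,\qquad\kappa\le1,\qquad\kappa^2C_G\le1 .
\]
Set $\tau=N^{1/(2r+s)}$ and $U=\|u_\rho\|_\rho$. Then $\tau\le T\le2\tau$ and $\sqrt N=\tau^{r+s/2}$. With $D_0=D$, write for $0\le j\le m$
\[
L=L_K,\qquad L_j=L_{K,D_j},\qquad\Delta_j=L-L_j,\qquad\xi_j=\frac1{|D_j|}\sum_{(x_i,y_i)\in D_j}\epsilon_iK_{x_i},
\]
where $\epsilon_i=y_i-f_\rho(x_i)$, so that $|\epsilon_i|\le2M$ almost surely. Note that $\Delta_0$ and $\xi_0$ are the averages of $\Delta_j$ and $\xi_j$ over $1\le j\le m$.

All operators act on $\HK$, and $0\preceq L,L_j\preceq I$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. By Assumption \ref{a2} we may take $f_\rho=L^{r-1/2}w$ with $\|w\|_K\le U$. Errors will be measured in the norm
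\[
\|f\|_\Lambda=\|\Lambda^{1/2}f\|_K=\big(\|f\|_\rho^2+T^{-1}\|f\|_K^2\big)^{1/2},\qquad\Lambda=L+T^{-1}I .
\]

\subsection{Reduction to least squares}

Let $h_{t,j}$ be the least squares iterates on $D_j$, that is, \eqref{eq:alg} with $G'\equiv1$.

\begin{lemma}\label{lem:robust}
Almost surely, for $0\le j\le m$,
\[
\|f_{T+1,D_j}-h_{T+1,j}\|_K\le c_p(2M)^{2p+1}\,T^{p+1}\sigma^{-2p}.
\]
\end{lemma}

\begin{proof}
Write $f_t=f_{t,D_j}$ and $h_t=h_{t,j}$, and let $\operatorname{avg}_i$ denote the average over $D_j$. Let $d\in\HK$, $a_i\in\mathbb R$ and $0\le w_i\le\kappa^{-2}$. Expanding the square and using Jensen's inequality and $\kappa^2w_i^2\le w_i$, we get
\begin{equation}\label{eq:energy}
\begin{aligned}
\big\|d-\operatorname{avg}_iw_i(d(x_i)-a_i)K_{x_i}\big\|_K^2
&\le\|d\|_K^2+\operatorname{avg}_iw_i\big[(d(x_i)-a_i)^2-2(d(x_i)-a_i)d(x_i)\big]\\
&\le\|d\|_K^2+\operatorname{avg}_iw_ia_i^2,
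\end{aligned}
\end{equation}
because the bracket equals $a_i^2-d(x_i)^2$.

Let $z_i=f_t(x_i)-y_i$. First take $d=f_t$, $w_i=G'(z_i^2/\sigma^2)$ and $a_i=y_i$. This gives $\kappa^2\|f_{t+1}\|_K^2\le\kappa^2\|f_t\|_K^2+M^2$. Hence $|z_i|\le M+\kappa\|f_t\|_K\le2M\sqrt T$ for $t\le T$.

Next take $d=f_t-h_t$, $w_i=1$ and $a_i=(1-G'(z_i^2/\sigma^2))z_i$. The left side of \eqref{eq:energy} is then $\|f_{t+1}-h_{t+1}\|_K^2$, and $|a_i|\le c_p(2M\sqrt T)^{2p+1}\sigma^{-2p}$ by \eqref{eq:G}. Summing over $t\le T$ proves the lemma.
\end{proof}

\subsection{Error decomposition for the least squares average}

Let $v_{t,j}=h_{t,j}-f_\rho$ and $\bar v_t=\frac1m\sum_{j=1}^mv_{t,j}$. Let $e_t=-(I-L)^{t-1}f_\rho$ be the error of population gradient descent.

\begin{proposition}\label{prop:decomp}
For $t\ge1$,
\begin{equation}\label{eq:local}
v_{t,j}=e_t+b_{t,j}+g_{t-1}(L_j)\xi_j,\qquad\text{where}\quad b_{t,j}=\sum_{k=1}^{t-1}(I-L_j)^{t-1-k}\Delta_je_k .
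\end{equation}
Moreover, $\bar v_{T+1}=e_{T+1}+\sum_{t=1}^T(I-L)^{T-t}\zeta_t$, where
\begin{equation}\label{eq:zeta}
\zeta_t=(\xi_0+\Delta_0e_t)+\frac1m\sum_{j=1}^m\Delta_jb_{t,j}+\frac1m\sum_{j=1}^m\Delta_jg_{t-1}(L_j)\xi_j=:\zeta_{t,1}+\zeta_{t,2}+\zeta_{t,3}.
\end{equation}
\end{proposition}

\begin{proof}
We have $v_{1,j}=e_1$ and $v_{t+1,j}=(I-L_j)v_{t,j}+\xi_j$. Hence
\[
v_{t+1,j}-e_{t+1}=(I-L_j)(v_{t,j}-e_t)+\Delta_je_t+\xi_j,
\]
which gives \eqref{eq:local} by induction. The recursion also reads $v_{t+1,j}=(I-L)v_{t,j}+\xi_j+\Delta_jv_{t,j}$. Inserting \eqref{eq:local} in the last term and averaging over $j$ gives $\bar v_{t+1}=(I-L)\bar v_t+\zeta_t$.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

For a real random variable $X$, write $[X]_q=(\E|X|^q)^{1/q}$. We work with moments, so sums over steps and machines are handled by Minkowski's inequality. To return to probabilities, we use Markov's inequality with $q=\log\frac8\delta\ge2$:
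\begin{equation}\label{eq:markov}
[X]_q\le Aq^\gamma\ \text{ for all }q\ge2\quad\Longrightarrow\quad\Pr\Big\{X>\mathrm eA\Big(\log\frac8\delta\Big)^\gamma\Big\}\le\delta .
\end{equation}

\subsection{Preliminary Lemmas}\label{sec:lemmas}

The only result we quote is the Bernstein inequality in a separable Hilbert space, the usual weakening of the Bennett bound in \cite[Theorem 3.4]{Pinelis}. It states that independent centered vectors $Y_i$ with $\|Y_i\|\le b$ and $\sum_i\E\|Y_i\|^2\le V^2$ satisfy
\[
\Pr\Big\{\Big\|\sum_iY_i\Big\|\ge u\Big\}\le2\exp\Big(-\frac{u^2}{2V^2+2bu/3}\Big)\qquad(u>0).
\]

\begin{lemma}\label{lem:bern}
Let $X_i$ be finitely many independent vectors in a separable Hilbert space, with $\|X_i\|\le V$ and $\sum_i\E\|X_i\|^2\le V^2$. Then $\big[\|\sum_i(X_i-\E X_i)\|\big]_q\le4qV$ for $q\ge2$.
\end{lemma}

\begin{proof}
Take $b=2V$. The norm exceeds $uV$ with probability at most $2\mathrm e^{-u/4}$ when $u\ge1$, and this bound is trivial when $u<1$. Integrating, the $q$-th moment is at most $2\Gamma(q+1)(4V)^q\le(4qV)^q$.
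\end{proof}

For a bounded operator $P$ we have
\begin{equation}\label{eq:trace}
\E\|PK_x\|_K^2=\|PL^{1/2}\|_\HS^2,\qquad\frac1{|D_j|}\sum_{(x,y)\in D_j}\|PK_x\|_K^2=\|PL_j^{1/2}\|_\HS^2 .
\end{equation}
Put $\nu(P)=\max\{\|PL^{1/2}\|_\HS,\ T^{-1/2}\|P\|\}$. If $|D_j|\ge T$, then for deterministic $P$ and $f\in\HK$,
\begin{equation}\label{eq:fluct}
\big[\|P\Delta_j\|_\HS\big]_q\le\frac{4q\,\nu(P)}{\sqrt{|D_j|}},\qquad\big[\|\Delta_jf\|_K\big]_q\le\frac{4q\,\|f\|_\Lambda}{\sqrt{|D_j|}} .
\end{equation}
The first bound is Lemma \ref{lem:bern} for the rank one operators $|D_j|^{-1}\langle\cdot,K_{x_i}\rangle_KPK_{x_i}$, whose Hilbert--Schmidt norms are at most $|D_j|^{-1}\|PK_{x_i}\|_K$. The second is Lemma \ref{lem:bern} for the vectors $|D_j|^{-1}f(x_i)K_{x_i}$, using $|f(x_i)|\le\sqrt T\|f\|_\Lambda$ and $\|f\|_\rho\le\|f\|_\Lambda$.

\begin{lemma}\label{lem:spec}
Let $C_r=\sup_{u\ge0}(1+u)^{\max\{r,1\}}\mathrm e^{1-u}$ and $P_k=\Lambda^{1/2}(I-L)^{k-1}$. For $1\le k\le T$,
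\[
\|e_k\|_\Lambda\le C_rUk^{-r},\qquad\nu(P_k)\le C_r\sqrt{C_0}\,k^{s/2-1}.
\]
\end{lemma}

\begin{proof}
For $0\le x\le1$ and $0\le\gamma\le\max\{r,1\}$,
\begin{equation}\label{eq:scalar}
(x+k^{-1})^\gamma(1-x)^{k-1}\le k^{-\gamma}(1+kx)^\gamma\mathrm e^{1-kx}\le C_rk^{-\gamma}.
\end{equation}
Since $T^{-1}\le k^{-1}$, the case $\gamma=r$ bounds $\|e_k\|_\Lambda=\|P_kL^{r-1/2}w\|_K$. The case $\gamma=\frac12$ gives $T^{-1/2}\|P_k\|\le C_r/k$. The case $\gamma=1$ gives
\[
\|P_kL^{1/2}\|_\HS\le\|P_k(L+k^{-1}I)^{1/2}\|\sqrt{\mathcal N(1/k)}\le C_rk^{-1}\sqrt{C_0k^s}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{sec:proof1}

\begin{proposition}\label{prop:main}
Let $S=\sum_{k=1}^Tk^{-r}$ and $C_1=200C_r^2\sqrt{C_0}/s$. If $n\ge T$, then for all $q\ge2$,
\[
\big[\|\bar v_{T+1}\|_\Lambda\big]_q\le C_1B\,q^2\tau^{-r},\qquad\text{where}\quad B=M+U+U\frac{mS}{\sqrt N}.
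\]
\end{proposition}

\begin{proof}
Fix $t\le T$ and a deterministic operator $P$, and write $\nu=\nu(P)$. We bound the three parts of $P\zeta_t$ given by \eqref{eq:zeta}.

\emph{The linear term.} We have $P\zeta_{t,1}=\sum_{i=1}^N(X_i-\E X_i)$ with $X_i=N^{-1}(\epsilon_i-e_t(x_i))PK_{x_i}$. Since $|\epsilon_i-e_t(x_i)|\le2M+U$ and $N\ge T$, Lemma \ref{lem:bern} and \eqref{eq:trace} give
\[
\big[\|P\zeta_{t,1}\|_K\big]_q\le4q(2M+U)\frac{\nu}{\sqrt N}.
\]

\emph{The noise-free remainder.} Since $\|I-L_j\|\le1$, we have $\|P\Delta_jb_{t,j}\|_K\le\|P\Delta_j\|_\HS\sum_{k=1}^T\|\Delta_je_k\|_K$. The Cauchy--Schwarz inequality, \eqref{eq:fluct} with exponent $2q$, and Lemma \ref{lem:spec} give
\[
\big[\|P\zeta_{t,2}\|_K\big]_q\le\frac{8q\nu}{\sqrt n}\cdot\frac{8qC_rUS}{\sqrt n}=64C_rq^2\,U\frac{mS}{\sqrt N}\cdot\frac{\nu}{\sqrt N}.
\]

\emph{The noise remainder.} We have $P\zeta_{t,3}=\sum_{i=1}^NX_i$, where now $X_i=N^{-1}\epsilon_iP\Delta_jg_{t-1}(L_j)K_{x_i}$ for $(x_i,y_i)\in D_j$. Given all the inputs, these $N$ vectors are independent and centered. On $[0,1]$ we have $xg_{t-1}(x)\le1$ and $0\le g_{t-1}(x)\le T$, so $\|g_{t-1}(L_j)L_j^{1/2}\|^2\le T$. By \eqref{eq:trace},
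\[
\sum_{i=1}^N\|X_i\|_K^2\le\frac{4M^2n}{N^2}\sum_{j=1}^m\|P\Delta_jg_{t-1}(L_j)L_j^{1/2}\|_\HS^2\le\frac{4M^2T}N\cdot\frac1m\sum_{j=1}^m\|P\Delta_j\|_\HS^2=:V^2 .
\]
The quantity $V$ depends only on the inputs, so Lemma \ref{lem:bern} applies conditionally on them. Minkowski's inequality in $L^{q/2}$, \eqref{eq:fluct} and $T\le n$ then give
\[
\big[\|P\zeta_{t,3}\|_K\big]_q\le4q[V]_q\le4q\cdot2M\sqrt{\frac TN}\cdot\frac{4q\nu}{\sqrt n}\le32q^2M\frac\nu{\sqrt N}.
\]

Together these bounds give $[\|P\zeta_t\|_K]_q\le64C_rBq^2\nu(P)/\sqrt N$. Take $P=P_{T+1-t}$ and sum over $t$. By Proposition \ref{prop:decomp}, Lemma \ref{lem:spec} and $\|e_{T+1}\|_\Lambda\le\|e_T\|_\Lambda$,
\[
\big[\|\bar v_{T+1}\|_\Lambda\big]_q\le C_rUT^{-r}+\frac{64C_r^2\sqrt{C_0}\,Bq^2}{\sqrt N}\sum_{k=1}^Tk^{s/2-1}.
\]
The last sum is at most $\frac2sT^{s/2}\le\frac3s\tau^{s/2}=\frac3s\sqrt N\tau^{-r}$, which proves the proposition.
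\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Condition \eqref{eq:m1} says that $m\le\sqrt{N/\tau}$. Thus $n\ge\sqrt{N\tau}\ge\tau$, and $n\ge T$ because $n$ is an integer. Since $r\ge\frac12$, we have $S\le2\sqrt T\le3\sqrt\tau$, so $B\le M+4U$. By Lemma \ref{lem:robust},
\begin{equation}\label{eq:reduce}
\|\bar f_{T+1,D}-f_\rho\|_\rho\le\|\bar v_{T+1}\|_\Lambda+c_p(2M)^{2p+1}(2\tau)^{p+1}\sigma^{-2p}.
\end{equation}
Proposition \ref{prop:main} and \eqref{eq:markov} now give the theorem. In the normalization of Section \ref{sec:prelim}, the constant is
\begin{equation}\label{eq:const}
\tilde C_1=\mathrm eC_1(M+4U)+2^{p+1}c_p(2M)^{2p+1}.
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

From here on, $\lesssim$ hides constants independent of $N$, $m$, $\sigma$ and $q$. Each of \eqref{eq:m2} and \eqref{eq:m3} implies $m\le\tau^{2r+s-1}$, hence $n\ge T$. We need one more lemma. For $0\le j\le m$, put
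\[
\Lambda_j=L_j+T^{-1}I,\qquad W_j=\sqrt T\,\|\Lambda^{-1/2}\Delta_j\|,\qquad\omega=\sqrt{m\tau^{1-2r}}.
\]

\begin{lemma}\label{lem:comp}
We have $\|\Lambda^{1/2}\Lambda_j^{-1/2}\|\le1+W_j$. If $n\ge T$, then $[W_j]_q\lesssim q\omega$ for $q\ge2$.
\end{lemma}

\begin{proof}
Let $\|\Lambda_j^{1/2}f\|_K=1$, so that $\|f\|_K\le\sqrt T$. Then
\[
\|f\|_\Lambda^2=1+\langle\Lambda^{-1/2}\Delta_jf,\Lambda^{1/2}f\rangle_K\le1+W_j\|f\|_\Lambda ,
\]
and hence $\|f\|_\Lambda\le1+W_j$. The second claim follows from \eqref{eq:fluct} and $\nu(\Lambda^{-1/2})\le\sqrt{C_0T^s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By \eqref{eq:reduce} and \eqref{eq:markov}, both claims follow once we show that $[\|\bar v_{T+1}\|_\Lambda]_q\lesssim q^3\tau^{-r}$ for all $q\ge2$. Under \eqref{eq:m1} this has been proved, so assume \eqref{eq:m2}.

\textbf{Case 1:} $\beta=\min\{2r-1,r\}+\frac s2$. Since $S\le T^{\max\{1-r,0\}}(1+\log T)$, we have $mS\lesssim\tau^{r+s/2}=\sqrt N$. Proposition \ref{prop:main} gives the bound.

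\textbf{Case 2:} $\beta=\min\{2r-1,2\}$. Here $\omega\le1$. We average \eqref{eq:local} at $t=T+1$ and bound the three terms. The first satisfies $\|e_{T+1}\|_\Lambda\lesssim\tau^{-r}$. The third, $\frac1m\sum_jg_T(L_j)\xi_j$, is the error $\bar v_{T+1}$ for the sample $\{(x_i,\epsilon_i)\}$, whose regression function is zero. Proposition \ref{prop:main}, with $(2M,0)$ in place of $(M,U)$, bounds its contribution by $2C_1Mq^2\tau^{-r}$.

For the second term, \eqref{eq:scalar} gives $\|e_k\|_K\lesssim k^{1/2-r}\le k^{-\beta/2}\le T^{1-\beta/2}/k$ and $\|\Lambda_j(I-L_j)^{T-k}\|\lesssim(T+1-k)^{-1}$ for $k\le T$. By Lemma \ref{lem:comp},
\begin{align*}
\|b_{T+1,j}\|_\Lambda&\le\sum_{k=1}^T\|\Lambda^{1/2}(I-L_j)^{T-k}\Lambda^{1/2}\|\,\|\Lambda^{-1/2}\Delta_j\|\,\|e_k\|_K\\
&\lesssim(1+W_j)^2W_j\sum_{k=1}^T\frac{T^{(1-\beta)/2}}{k(T+1-k)}\lesssim(1+W_j)^2W_j\,\frac{1+\log T}{T^{(1+\beta)/2}} .
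\end{align*}
H\"older's inequality and \eqref{eq:m2} yield $[\|b_{T+1,j}\|_\Lambda]_q\lesssim q^3\tau^{-r}\sqrt{m\tau^{-\beta}}\,(1+\log T)\lesssim q^3\tau^{-r}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

Condition \eqref{eq:m3} says exactly that $\omega\le1$ and $\omega^lm\sqrt{\tau/N}\le1$. By \eqref{eq:comm},
\[
\bar f^l_{T+1,D}-f_{T+1,D}=Q^l(\bar f_{T+1,D}-f_{T+1,D}),\qquad Q=\frac1m\sum_{j=1}^m\big(g_T(L_0)-g_T(L_j)\big)g_T(L_0)^{-1}.
\]
We bound $\mu=\|\Lambda^{1/2}Q\Lambda^{-1/2}\|$, the operator norm of $Q$ with respect to $\|\cdot\|_\Lambda$. Telescoping $(I-L_j)^t-(I-L)^t$ and summing over $t<T$ gives
\[
g_T(L_j)-g_T(L)=\sum_{k=1}^{T-1}g_{T-k}(L)\Delta_j(I-L_j)^{k-1}.
\]
Since $\|\Lambda g_{T-k}(L)\|\le2$, Lemma \ref{lem:comp} and \eqref{eq:scalar} show that for $0\le j\le m$,
\[
\|\Lambda^{1/2}(g_T(L_j)-g_T(L))\Lambda^{1/2}\|\le\sum_{k=1}^{T-1}\frac{2W_j}{\sqrt T}\cdot\frac{C_r(1+W_j)}{\sqrt k}\le4C_rW_j(1+W_j).
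\]
On $[0,1]$ we have $(1-x)^T\le(1+Tx)^{-1}$, and therefore $g_T(x)^{-1}\le x+T^{-1}$. It follows that
\[
\|\Lambda^{-1/2}g_T(L_0)^{-1}\Lambda^{-1/2}\|\le\|\Lambda^{-1/2}(\Lambda-\Delta_0)\Lambda^{-1/2}\|\le1+W_0 .
\]
These two bounds, Lemma \ref{lem:comp} and H\"older's inequality give $[\mu]_q\lesssim q^3\omega$.

Lemma \ref{lem:robust}, Proposition \ref{prop:main} and $S\le3\sqrt\tau$, applied with $m$ machines and with one machine, give
\[
\big[\|\bar f_{T+1,D}-f_\rho\|_\Lambda\big]_q\lesssim q^2R\big(1+m\sqrt{\tau/N}\big),\qquad\big[\|f_{T+1,D}-f_\rho\|_\Lambda\big]_q\lesssim q^2R .
\]
Hence, with constants that may depend on $l$,
\begin{align*}
\big[\|\bar f^l_{T+1,D}-f_\rho\|_\Lambda\big]_q&\le\big[\|f_{T+1,D}-f_\rho\|_\Lambda\big]_q+[\mu]_{2lq}^l\,\big[\|\bar f_{T+1,D}-f_{T+1,D}\|_\Lambda\big]_{2q}\\
&\lesssim q^2R+q^{2+3l}R\,\omega^l\big(1+m\sqrt{\tau/N}\big)\lesssim q^{2+3l}R .
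\end{align*}
The theorem follows from \eqref{eq:markov}.\qed

\end{document}
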